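\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[margin=0.95in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ProS}{\mathsf{ProS}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Info}{\mathsf{Info}}
\newcommand{\E}{\mathbb{E}}

\title{Information Design for School Choice with Feature-based Uncertainty:\\ Stability Can Require Learning Almost Everything}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study school choice in the model of Zhang and Yokoo, where the colleges' preferences are known and each of $n$ students has an independent random weight vector over $d$ features. A planner adaptively examines one student at a time, aiming at a high probability of stability (ProS). We show that the planner may have to learn almost the whole preference profile. For a small constant $c>0$, large $n$ and $2\le d\le n^c$, there is an instance with uniform weights whose profile has entropy $H=\Theta(nd\log n)$, such that $H$ yes/no questions give ProS one, while $H-n$ questions give ProS at most $2e^{-\sqrt n}$. On this instance the best use of an expected information budget is, up to a vanishing error, a lottery between learning everything and learning nothing. On the positive side, with $m\le n$ colleges, $b$ questions per student on average always give ProS $2^{-O(m\log^2m/b)}$ once $b$ exceeds a constant times $\log^2m$. For $b\le n^c$, the exponent cannot in general be reduced by more than a polynomial in $b$.
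\end{abstract}

\section{Introduction}
The deferred acceptance (DA) algorithm finds a stable matching when students know how they rank the colleges~\citep{gs}. Zhang and Yokoo~\citep{zy} consider students who can evaluate each feature of a college but do not know how much each feature will matter to them. With $n$ students and at most $n$ colleges, their variant of DA guarantees a probability of stability (ProS) of $(1/n)^n$. They leave open whether information design can improve the outcome.

If everything is revealed, DA achieves ProS one. The real question is how much of this learning can be saved, and there is reason to hope for a lot. Since the colleges' preferences are known, a stable matching can be confirmed with one yes/no question per student: is your college the best of those that would admit you? A planner who knows the distributions might steer each student toward the few comparisons that matter.

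We show that in the worst case almost nothing can be saved. Our main result, Theorem~\ref{thm:main}, gives instances with independent uniform weights on which every adaptive policy faces a dichotomy. With overwhelming probability, either the planner learns all but a small fraction of a bit per student, or many students are in blocking pairs. The theorem covers arbitrary experiments on individual students, with truthful answers and unlimited computation. It needs the number of students to be a large polynomial in the number of features.

The reason is a circular dependence among three groups of students. Two facts can be learned about each group, and the other two groups determine which one matters. Whichever group is examined first, the effort may be wasted. We nest this dependence so that the waste multiplies, until the wasted questions cover the entire preference of almost every student.

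Limited information does help when ProS is small. We give a variant of DA that guesses the assignments of a random sample of students and uses their preferences to skip most proposals. With $b$ questions per student, it reduces the exponent in the bound $(1/n)^n$ by a factor of $b$, up to logarithms. Table~\ref{tab:results} collects the results.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines information policies. Section~\ref{sec:imp} proves the main theorem. Sections~\ref{sec:methods} and~\ref{sec:prop} give the positive results, Section~\ref{sec:add} combines the two sides, and Section~\ref{sec:conc} lists open problems.

\begin{table}[t]
\caption{Results for large $n$ and at most $n$ colleges. Here $c$ and $K$ are absolute constants. The first three rows concern the instances of Corollary~\ref{cor:threshold}, whose preference profile has entropy $H$.}\label{tab:results}
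\centering
\begin{tabular}{lll}
\toprule
\textbf{Budget} & \textbf{Instances} & \textbf{Best} $\ProS$\\ \midrule
$H$ questions & hard, $2\le d\le n^c$ & $1$\\
$H-n$ questions & hard, $2\le d\le n^c$ & at most $2e^{-\sqrt n}$\\
$pH$ bits in expectation & hard, $2\le d\le n^c$ & $p+o(1)$\\
$bn$ questions & worst case, $12\lceil\log(n+1)\rceil^2\le b\le n^c$ & from $2^{-O(n\log^2n/b)}$ to $2^{-n/b^{3K}}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
The probability of stability was introduced by Aziz et al.~\citep{aziz}. The closest work to ours is that of Immorlica, Leshno, Lo and Lucier~\citep{ill}. They identify \emph{information deadlocks}, in which every student would like the others to learn first, and conclude that some regret in acquiring information is unavoidable. We show that such waste can extend to almost all of the information there is.

Several tools are borrowed. The selection rule in Table~\ref{tab:rule} is the ``Lugano'' process~\citep{bw}, which Abbott, Mhalla and Pocreau~\citep{amp} iterate to obtain a separation in deterministic query complexity. Earlier recursive separations between subcube partitions and decision trees appear in~\citep{sav,krs}. Building logic gates from stable matchings goes back to Subramanian~\citep{sub}. Our treatment of independent copies follows the martingale method of Drucker~\citep{dru}, and the sampling in Section~\ref{sec:methods} is in the spirit of Clarkson~\citep{cla}.

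\subsection{Relationships to Other Information Models}
\begin{itemize}
\item When both sides have private preferences, finding a stable matching takes $\Omega(n^2)$ bits, and so does verifying one~\citep{seg,gnor}. Ashlagi et al.~\citep{abks} bound the communication in Bayesian markets with private information on both sides. In our setting verification takes only $n$ bits, so the difficulty has a different source.
\item When the colleges' preferences are known, Gonczarowski and Thomas~\citep{gt} show that $\widetilde O(n)$ bits certify the outcome of DA. Our result concerns finding a stable outcome.
\item Bampis et al.~\citep{bam} study one-sided uncertainty with comparison, interview and set queries, using competitive analysis. We allow every kind of experiment and give the planner the prior.
\end{itemize}

\section{The Model}\label{sec:model}
Following~\citep{zy}, an instance consists of:
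\begin{itemize}
\item a set $N$ of $n$ students and a set $M$ of $m$ colleges, all mutually acceptable;
\item a capacity and a known strict preference for each college;
\item a set $F$ of $d$ features, and known utilities $u_s^f(c)\in[0,1]$;
\item independent random weight vectors $w_s$ in the simplex over $F$, with known distributions.
\end{itemize}
Student $s$ ranks colleges by $\sum_f w_s^fu_s^f(c)$, and the list of all these rankings is the \emph{profile}. A pair $(s,c)$ \emph{blocks} a matching $\pi$ if $s$ strictly prefers $c$ to $\pi(s)$, and $c$ has a free seat or a student it ranks below $s$. A matching with no blocking pair is \emph{stable}. We write $\log$ for the binary logarithm.

\begin{definition}
An \emph{experiment} on $s$ produces one of finitely many outcomes, with probabilities depending only on $w_s$, using fresh randomness. A \emph{question} is an experiment with two outcomes. A \emph{policy} performs a bounded number of experiments and then outputs a matching. Each of its choices may depend on all earlier outcomes. Its $\ProS$ is the probability that the output is stable.
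\end{definition}

\noindent\textbf{Residual Uncertainty.} Let $H$ be the entropy of the profile, and let $\Res$ be its entropy under the planner's final posterior. Thus $\Res$ is a random variable. The \emph{information} acquired is $\Info=H-\E[\Res]$, the mutual information between the profile and the planner's observations.

\medskip\noindent\textbf{Remark.} Policies may be randomized. In lower bounds we condition on their coins and assume they are deterministic. The likelihood of a history factors over students, so the weight vectors remain independent under every posterior.

\medskip
We use two classical facts about markets with strict, possibly incomplete, lists. Student-proposing DA gives every student her best stable assignment~\citep{gs}. Every college has the same number of students in all stable matchings; this is part of the rural hospitals theorem~\citep{roth}.

\section{Impossibilities}\label{sec:imp}
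We first define one bit as a function of many students' weights, and show that predicting it requires learning almost everything. We then build a market whose stable matchings reveal this bit, and take many copies.

Fix $d\ge2$ and a power of two $h\ge\max\{d^2,h_0\}$, where $h_0$ is a sufficiently large absolute constant. Put
\[
J=256\log h,\quad L=2^J,\quad \beta=L^{14},\quad q=2L\beta,\quad \Delta=L^{32},\quad G=L^{47}(L-1),\quad S=2LG .
\]
The exponents are not optimized. All weight vectors are uniform on the simplex.

\subsection{A Recursive Function of the Weights}
\noindent\textbf{Tests.} Let $d'$ be the largest power of two not exceeding $d/2$, and let $R=h/d'\ge\sqrt h$. A uniform weight vector is a normalized vector of independent exponential variables. Hence the ratios $\rho_i=w^{2i}/(w^{2i-1}+w^{2i})$, for $i\le d'$, are independent and uniform on $[0,1]$. For $i\le d'$ and $1\le a\le R$, the \emph{test} $(i,a)$ has answer 1 if $\rho_i>a/R$ and 0 otherwise. There are $h$ tests, and a student's vector of answers is uniform over $R^{d'}$ possibilities.

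\medskip\noindent\textbf{Uncertain Students.} Take a complete ternary tree of height $J$. Each leaf has $L$ \emph{batches} of $2G$ students. This makes $S\ge L^{49}$ students per leaf and $n_0=3^JS$ in total.

Identify $\{1,\dots,L\}$ with the field $\mathbb F_L$, and fix a map $\varphi$ from $\mathbb F_L$ onto the tests with fibers of equal size. In every batch, give each label $(\alpha,\alpha',\epsilon)\in(\mathbb F_L\setminus\{0\})\times\mathbb F_L\times\{0,1\}$ to equally many students. At \emph{position} $t\le L$, a student $s$ with this label takes the test $\varphi(\alpha t+\alpha')$. Let $\xi_{s,t}$ be its answer plus $\epsilon$, modulo 2. Then:
\begin{enumerate}
\item[(P1)] Every student takes every test at some position.
\item[(P2)] At each position, the bits of a batch have expected sum $G$. The bits of a leaf have total variance at least $S/(4h)>q^3$, because a $1/h$ fraction of its students take the test $(1,R/2)$.
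\item[(P3)] For any test and any set of $D$ positions, at most an $h/D$ fraction of a leaf's students take that test at none of these positions.
\end{enumerate}
To see (P3), choose a student at random. At two different positions, the values $\alpha t+\alpha'$ form a uniform pair of distinct field elements. So the number of times she takes the test has mean $D/h$ and variance at most $D/h$, and Chebyshev's inequality applies.

\medskip\noindent\textbf{Entries.} A node of height $j$ has $2^{J-j}$ numbered \emph{entries}. Each such entry $e$ carries bits $\sigma_j(e),\dots,\sigma_J(e)$, the first of which is its \emph{control bit}. The entries of a leaf are called \emph{cells}. For cell $e$ with number $t$, put
\[ Y_e=\sum_s\xi_{s,t}-LG+L\Delta, \]
summing over the leaf's students. Its bits are the $J+1$ binary digits of $\lfloor Y_e/\beta\rfloor \bmod 2L$. Each pattern of bits corresponds to $\beta$ residues of $Y_e$ modulo $q$.

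Now let $e$ be entry $t$ of a node of height $j\ge1$, with children $A,B,C$. For a child $V$, write $V_1,V_2$ for its entries $2t-1,2t$. These six are the \emph{child entries} of $e$. Call $A_1,B_1,C_2$ \emph{primary}, and let $x,y,z$ be their respective control bits. Exactly one row of Table~\ref{tab:rule} matches $xyz$, and it \emph{selects} one entry of each child. For $i\ge j$, let $\sigma_i(e)$ be the sum modulo 2 of the bits $\sigma_i$ of the selected entries. The root has one entry with one bit, the \emph{root bit}.

\begin{table}[h]
\caption{The selection rule; $*$ matches both values. The last column is used in Lemma~\ref{lem:market}.}\label{tab:rule}
\centering
\begin{tabular}{ccc}
\toprule
$xyz$ & \textbf{Selected entries} & \textbf{Balances of} $A,B,C$\\ \midrule
$000$ & $A_1,B_1,C_2$ & $6,3,8$\\
$111$ & $A_1,B_1,C_2$ & $3,6,8$\\
${*}01$ & $A_2,B_1,C_2$ & $8,1,8$\\
$1{*}0$ & $A_1,B_2,C_2$ & $1,8,8$\\
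$01{*}$ & $A_1,B_1,C_1$ & $6,6,5$\\ \bottomrule
\end{tabular}
\end{table}

Two features of the rule matter. A row specifies only control bits of entries that it selects. Also, each primary entry is unselected for exactly one pair of values of the other two control bits.

The \emph{support} of a cell is the cell itself, and the support of any other entry is the union of the supports of its selected entries. It contains one cell from each leaf below. For an entry $e$ of height $j$ and a set $P$ of cells, induction and the first feature give:
\begin{enumerate}
\item[(P4)] Whether $e$ has support $P$ depends only on the bits $\sigma_i$ with $i<j$ of the cells in $P$. If it does, then for $i\ge j$ the bit $\sigma_i(e)$ is the sum modulo 2 of $\sigma_i$ over $P$.
\end{enumerate}

\subsection{The Cost of Predicting the Root Bit}
\begin{lemma}\label{lem:fourier}
If a sum of independent bits has variance at least $q^3$, each residue modulo $q$ has probability between $0.99/q$ and $1.01/q$.
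\end{lemma}
\begin{proof}
Let $\zeta\ne1$ be a $q$th root of unity, so $|1-\zeta|\ge4/q$. A bit $\xi$ with variance $v$ has $|\E\zeta^\xi|^2=1-v|1-\zeta|^2\le e^{-16v/q^2}$. The sum $Y$ therefore has $|\E\zeta^Y|\le e^{-8q}$. By Fourier inversion, the relative error is at most $qe^{-8q}\le0.01$.
\end{proof}

Fix a policy on the $n_0$ students, padded so that all runs have the same length. Let $\Pi_k$ be the history after $k$ experiments. A cell $e$ becomes \emph{exposed} at the first step at which the posterior variance of $Y_e$ is at most $q^3$, and it stays exposed. By (P2), no cell is exposed at the start. For any entry $e$, let $\tau(e)$ be the first step at which its whole support is exposed, or $\infty$ if there is none. This time depends only on the history and on the weights of the students below $e$.

\begin{lemma}\label{lem:fair}
Conditional on $\Pi_k$ and on $\tau(e)>k$, each value of the control bit of $e$ has probability at least $0.49$.
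\end{lemma}
\begin{proof}
Let $e$ have height $j$. Given $\Pi_k$, the event $\tau(e)>k$ is a disjoint union of events ``$e$ has support $P$'', where $P$ contains an unexposed cell $e'$. Fix such $P$ and $e'$. The cells of $P$ lie in different leaves, so they are independent given $\Pi_k$. Condition on all their bits except $\sigma_j(e')$. By (P4), this decides whether the support is $P$. If it is, the control bit equals $\sigma_j(e')$ plus a constant. By Lemma~\ref{lem:fourier}, each value of $\sigma_j(e')$ has conditional probability at least $0.99/2$.
\end{proof}

Let $\Lambda_k$ be the set of leaves with at most $h^6$ exposed cells after step $k$. These sets shrink over time; call the final one $\Lambda_{\rm end}$. The root's support has only one cell per leaf, but the next lemma shows that exposing it exposes many cells in almost every leaf.

\begin{lemma}\label{lem:waste}
$\Pr[\tau(\mathrm{root})<\infty\text{ and }|\Lambda_{\rm end}|\ge h^{-5}3^J]\le h^{-5}$.
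\end{lemma}
\begin{proof}
For a set $\Lambda$ of leaves, define $T_v(\Lambda)=\mathbf 1[v\in\Lambda]$ when $v$ is a leaf, and otherwise
\[ T_v(\Lambda)=\sum_VT_V(\Lambda)+\tfrac15\min_VT_V(\Lambda), \]
where $V$ ranges over the children of $v$. This is monotone in $\Lambda$. For an entry $e$ of $v$, put $\psi(e)=T_v(\Lambda_{\tau(e)})$, with $\psi(e)=0$ if $\tau(e)=\infty$. We claim that for every entry $e$ other than a cell,
\begin{equation}\label{eq:step}
\E\psi(e)\le\sum_{e'\text{ a child entry of }e}\E\psi(e').
\end{equation}

Let $e^*$ be the primary entry with the smallest finite $\tau$. It is unique, because an experiment changes the posterior in only one leaf. If there is none, put $\psi(e^*)=0$. The time $\tau(e)$ is the largest $\tau$ of a selected entry, and some primary entry is selected. Monotonicity therefore gives
\[ \psi(e)\le\sum_{e'\text{ selected}}\psi(e')+\tfrac15\psi(e^*). \]
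Now condition on $\Pi_k$, on $\tau(e^*)=k$ and on the identity of $e^*$. This fixes $\psi(e^*)$. Given $\Pi_k$, the condition is an intersection of one event in each of three independent subtrees: one primary entry has $\tau=k$ and the other two have $\tau>k$. By Lemma~\ref{lem:fair}, the other two control bits make $e^*$ unselected with probability at least $0.49^2>1/5$. So $\frac15\E\psi(e^*)$ is at most the expected sum of $\psi$ over the unselected child entries. This proves~\eqref{eq:step}.

Each entry below the root is a child entry of exactly one entry, and at most $h^6$ cells of a leaf have $\psi=1$. Iterating~\eqref{eq:step} gives $\E\psi(\mathrm{root})\le h^63^J$.

On the other hand, unfolding the recursion gives $T_{\rm root}(\Lambda)=\sum_{\ell\in\Lambda}a_\ell$. Here we mark one minimizing child of each internal node, and $a_\ell$ has a factor $6/5$ for each marked node on the path to $\ell$. The sum of $1/a_\ell$ over all leaves is $(17/6)^J$. By Cauchy--Schwarz, $T_{\rm root}(\Lambda)\ge|\Lambda|^2(6/17)^J$. Since $(18/17)^{256}>2^{21}$, the event in the lemma implies
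\[ \psi(\mathrm{root})\ge h^{-10}3^J(18/17)^J\ge h^{11}3^J. \]
Markov's inequality completes the proof.
\end{proof}

Call a posterior \emph{lucky} if it gives one value of the root bit probability more than $2/3$, while the test answers of the $n_0$ students have joint entropy more than $n_0/h$.

\begin{lemma}\label{lem:lucky}
Every policy ends with a lucky posterior with probability at most $5h^{-5}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fair} and $0.49\cdot\frac34>\frac13$, a lucky final posterior gives the event $\tau(\mathrm{root})<\infty$ probability at least $1/4$. The history determines $\Lambda_{\rm end}$. So by Lemma~\ref{lem:waste}, the probability of ending lucky with $|\Lambda_{\rm end}|\ge h^{-5}3^J$ is at most $4h^{-5}$.

Let $Z$ be the sum of the final posterior variances of $Y_e$ over exposed cells. A posterior variance is a supermartingale, so optional stopping at the time of exposure gives $\E Z\le6^Jq^3$. Thus
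\[ \Pr[Z>n_0/(4h^4)]\le4h^4Lq^3/S\le32h^4L^{-3}\le h^{-5}. \]

It remains to show that the posterior is not lucky when $|\Lambda_{\rm end}|<h^{-5}3^J$ and $Z\le n_0/(4h^4)$. Consider the $n_0h$ pairs of a student and a test. At most $n_0/h^4$ pairs belong to leaves in $\Lambda_{\rm end}$. By (P3), at most $n_0/h^4$ other pairs occur at no exposed cell. The answers of the remaining pairs have total variance at most $Z$, by independence across students. So all answers have total variance at most $3n_0/(4h^4)$. A bit with variance $v$ has entropy at most $2\sqrt v$. By subadditivity and Cauchy--Schwarz, the joint entropy is at most $2\sqrt{n_0h\cdot3n_0/(4h^4)}\le n_0/h$.
\end{proof}

\subsection{A Market that Reveals the Root Bit}
Call the weights \emph{regular} if, at every position, the bits of every batch sum to within $\Delta$ of $G$, and every cell satisfies $L^{10}\le(Y_e\bmod\beta)\le\beta-L^{10}$. There are $6^J\le L^3$ cells. By Chebyshev's inequality, (P2) and Lemma~\ref{lem:fourier},
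\begin{equation}\label{eq:regular}
\Pr[\text{not regular}]\le L^4\cdot L^{-16}+L^3\cdot3L^{-4}\le4/L .
\end{equation}
In this subsection lists are incomplete, and a college lists exactly the students who list it.

\begin{lemma}\label{lem:market}
There is a market, called a \emph{district}, with the $n_0$ uncertain students, at most $n_0$ other students with fixed lists, and at most $n_0$ colleges with fixed preferences, such that:
\begin{enumerate}
\item[(a)] An uncertain student $s$ lists $L$ disjoint pairs of colleges in a fixed order, and $\xi_{s,t}$ decides the order within her $t$th pair.
\item[(b)] There is a college $o_1$ such that, for regular weights and in every stable matching, $o_1$ is nonempty if and only if the root bit is 1.
\end{enumerate}
\end{lemma}
\begin{proof}
By the rural hospitals theorem, it suffices for (b) to exhibit one suitable stable matching for each regular choice of weights. We describe the market, which does not depend on the weights, together with this matching, which does.

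\medskip\noindent\textbf{Modes.} Each entry has a mode. The root entry is \emph{active}. The selected child entries of an active entry are active. Its unselected child entries are \emph{spent} if of the form $V_1$ and \emph{idle} if of the form $V_2$. The child entries of a spent or idle entry inherit its mode. By induction, every node has exactly one active entry, with all earlier entries spent and all later ones idle.

\medskip\noindent\textbf{Routers.} A \emph{router} is a college with one numbered \emph{resident} per seat. A resident lists her router first and then a \emph{target} college. The router ranks all other applicants above its residents, and prefers residents with higher numbers. If $k$ students arrive, our matching moves residents $1,\dots,k$ to their targets. These residents cannot block with the router. We call moving students \emph{tokens}, and describe a router by saying where it sends its successive tokens. Each router gets as many residents as it can receive tokens in the cases below.

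We use routers as gates. An \emph{AND gate} has $k$ input bundles of $W$ residents each. It sends its first $(k-1)W$ tokens to an \emph{overflow}, and the next $W$ are its output. If each bundle moves entirely or not at all, the output moves exactly when all bundles do.

\medskip\noindent\textbf{Gadgets.} For each entry $e$ of height $j$ we build a \emph{gadget} of routers, one of which is its entrance. Tokens leave it through its overflow or through its \emph{rails} $(i,\omega)$, for $j\le i\le J$ and $\omega\in\{0,1\}$. The targets of these tokens are set by the enclosing gadget. Rail $(i,\omega)$ consists of the first $W_{j,i}$ residents of its own router, whose later tokens go to the overflow. A rail is \emph{on} if all these residents move and \emph{off} if none does. With $W_j=\sum_iW_{j,i}$, the sizes are
\[ W_{J,J}=1,\qquad W_{j-1,i}=20W_{j,i}\quad(i\ge j),\qquad W_{j-1,j-1}=840W_j . \]
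Hence $W_j=860^{J-j}\le L^{10}$. Put $\kappa_j=3^j\cdot2L\Delta$. We define numbers $I_j$ and show by induction that the gadget has a consistent movement of tokens as follows.
\begin{itemize}
\item If $e$ is idle, no tokens enter and nothing moves.
\item If $e$ is active, $I_j$ tokens enter and $I_j-\kappa_j$ leave. Rail $(i,\omega)$ is on if $\omega=\sigma_i(e)$ and off otherwise.
\item If $e$ is spent, $I_j$ tokens enter and $I_j$ leave. All rails are on.
\end{itemize}
The idle case is immediate throughout.

\medskip\noindent\textbf{Cells.} Each leaf has $2L$ colleges $c_{a,\omega}$ of capacity $G+\Delta$, for integers $a$ modulo $L$ and $\omega\in\{0,1\}$. For a student $s$ in batch $k$, the $t$th pair is $c_{k+t,0},c_{k+t,1}$, and she prefers the one with $\omega=\xi_{s,t}$. This gives (a).

The gadget of cell $t$ has two routers called counter 0 and counter 1. Its entrance has $I_0=4L\Delta=2\kappa_0$ residents called \emph{fillers}, with $2\Delta$ for each $c_{a,\omega}$. Unlike other residents, a filler lists three colleges: the entrance, then $c_{a,\omega}$, then counter $\omega$. Every applicant to $c_{a,\omega}$ thus belongs to one position. The college prefers later positions, and within a position it prefers uncertain students to fillers. Remaining ties are broken in a fixed way.

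If cell $t$ is active, assign each uncertain student of the leaf to her favorite in her $t$th pair. Give the remaining seats to the best fillers of cell $t$. A batch whose bits sum to $G+\delta$, where $|\delta|\le\Delta$, causes $\Delta+\delta$ fillers to pass to counter 1 and $\Delta-\delta$ to counter 0. So for the active cell $e$, counter 1 receives $Y_e$ tokens and counter 0 receives $\kappa_0-Y_e$. The fillers of a spent cell get no seats at the colleges $c_{a,\omega}$, so each of its counters receives $\kappa_0$ tokens. Every $c_{a,\omega}$ is full of students of position $t$ and is in no blocking pair.

For each $0\le r<\kappa_0/\beta$, add an AND gate with two bundles of size $W_0$. One starts at resident $r\beta+1$ of counter 1, and the other at resident $\kappa_0-(r+1)\beta+1$ of counter 0. For each $i$, the gate sends $W_{0,i}$ output tokens to the router of rail $(i,\omega)$, where $\omega$ is digit $i$ of $r\bmod2L$. All other residents of the counters go to the overflow.

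In the active cell, regularity implies that every bundle moves entirely or not at all. The first bundle of gate $r$ moves when $r\le\lfloor Y_e/\beta\rfloor$, and the second when $r\ge\lfloor Y_e/\beta\rfloor$. So exactly one gate fires, and it turns on the right rails. In a spent cell all gates fire, and all rails are on because $\kappa_0/\beta\ge2L$.

\medskip\noindent\textbf{Other Entries.} Let $e$ have height $j\ge1$. Write $I=I_{j-1}$, $\kappa=\kappa_{j-1}$ and $\nu=80W_j$, so that $\kappa\ge7\nu$. The gadget of $e$ contains the gadgets of its six child entries. Let $x_\omega,y_\omega,z_\omega$ denote the rails $(j-1,\omega)$ of $A_1,B_1,C_2$. We add the following connections.
\begin{enumerate}
\item Each child $V$ has a router called its \emph{controller}. It sends its first $I$ tokens to the entrance of $V_1$, the next $7\nu$ to the overflow, the next $I$ to the entrance of $V_2$, and the rest to the overflow.
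\item The entrance sends $\kappa+6\nu$, $\kappa+6\nu$ and $\kappa+5\nu$ tokens to the controllers of $A$, $B$ and $C$. Their sum is $I_j$.
\item Rails $x_1$ and $y_0$ each send $10\nu$ tokens to a common router. It sends its first $10\nu$ tokens to the controller of $C$, and then $5\nu$ to each of the other two controllers.
\item Rail $z_1$ sends $7\nu$ tokens to the controller of $A$, and rail $z_0$ sends $7\nu$ to that of $B$.
\item For each $i\ge j$ there are 40 AND gates with bundles of size $W_{j,i}$, one for each row of Table~\ref{tab:rule} and each $(\omega_A,\omega_B,\omega_C)\in\{0,1\}^3$. The gate takes a bundle from each control rail specified by the row. For each child $V$, it also takes a bundle from rail $(i,\omega_V)$ of the entry that the row selects. Its output goes to the router of rail $(i,\omega_A\oplus\omega_B\oplus\omega_C)$ of $e$.
\item All other tokens leaving $V_1$ or $V_2$ return to the controller of $V$.
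\end{enumerate}
The rails are large enough: a control rail supplies at most $10\nu+40W_j=840W_j$ tokens, and any other rail supplies at most 20 bundles. Each gate takes at most two bundles from a child $V$. So the number $\gamma_V$ of tokens that $V$ sends to the gates lies in $[0,\nu]$.

Suppose that $e$ is active and that the child gadgets behave according to their modes. We check that the controllers then supply the inputs those modes require. Identify each rail with 1 if it is on and 0 if it is off. By items 2--4 and 6, when $V_k$ is selected the controller of $V$ receives $kI+\theta_V\nu-\gamma_V$ tokens, where the \emph{balances} are
\begin{align*}
\theta_A&=6-10x_1+5x_1y_0+7z_1,\\
\theta_B&=6-10y_0+5x_1y_0+7z_0,\\
\theta_C&=5+10\max\{x_1,y_0\}-7z_0-7z_1 .
\end{align*}
Table~\ref{tab:rule} lists their values. In row ${*}01$ we have $x_1=1$ since $A_1$ is spent. In row $1{*}0$ we have $y_0=1$ since $B_1$ is spent. In row $01{*}$ we have $z_0=z_1=0$ since $C_2$ is idle.

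Whenever $V_1$ is selected, $1\le\theta_V\le6$. The controller then receives between $I$ and $I+7\nu$ tokens and supplies only $V_1$. Whenever $V_2$ is selected, $\theta_V=8$. The controller then receives at least $2I+7\nu$ tokens and supplies both entries. So the movement is consistent. Routers conserve tokens, so $I_j-3\kappa=I_j-\kappa_j$ tokens leave. Every row other than the true one contradicts it on the control bit of an active entry, so the gates of that row do not fire. For each $i$, exactly one gate of the true row fires, and it turns on rail $(i,\sigma_i(e))$.

Suppose that $e$ is spent. All child rails are on, and the balances are $8,8,1$. The child gadgets keep no tokens, so each controller receives $2I+\kappa+\theta_V\nu-\gamma_V\ge2I+7\nu$ tokens, as required. All gates fire and $I_j$ tokens leave. This completes the induction.

\medskip\noindent\textbf{The Root.} Add $I_J$ students who list only the root's entrance. Send rail $(J,\omega)$ to a college $o_\omega$ with one seat, and the overflow to a college with $I_J$ seats. In the resulting matching, every college that a student prefers to her own is full of students it ranks higher. So the matching is stable, and $o_1$ is filled exactly when the root bit is 1.

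There are $6^{J-j}$ gadgets of height $j$, and each adds $O(\kappa_j)$ residents. The numbers of added students and of colleges are therefore $O(6^J\kappa_0)=O(L^{36})$, which is less than $n_0$.
\end{proof}

\subsection{The Main Theorem}
\begin{theorem}\label{thm:main}
Let $K=14000$. Let $d\ge2$, let $h\ge\max\{d^2,h_0\}$ be a power of two, and let $n\ge h^K$. There is an instance with $n$ students, at most $n$ colleges, $d$ features and independent uniform weights such that:
\begin{enumerate}
\item[(a)] The profile is uniformly distributed over $2^H$ strict profiles, where $H$ is an integer and $nd\log h/32\le H\le nd\log h$.
\item[(b)] For every policy, with probability at least $1-e^{-n/h^K}$, either $\Res\le2n/h$ or at least $n/h^K$ students are in blocking pairs of the output.
\end{enumerate}
\end{theorem}
\begin{proof}
Take as many disjoint districts as $n$ students allow, say $g$. Then $n/4\le gn_0\le n$. The remaining students start with empty lists. Complete all lists on both sides by appending the unlisted agents in a fixed order.

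These preferences arise from features. For a given student, assign base utilities $m/(m+1)$, $(m-1)/(m+1),\dots$ down her list, equal in all features, with the two colleges of a pair sharing one value. Consider a pair with test $(i,a)$. Add $(1-a/R)/(2m+2)$ in feature $2i$ to the college she should prefer on answer 1. Add $(a/R)/(2m+2)$ in feature $2i-1$ to the other. The first is then better exactly when $\rho_i>a/R$, and no other comparison changes. By (P1), an uncertain student's ranking and her test answers determine each other almost surely. So $H=gn_0d'\log R$, which gives (a).

For (b), put $r=g/h^2$. We exclude three unlikely events.

First, suppose that at least $r/2$ districts end lucky. For a posterior $\eta$ on one district, let $Q(\eta)$ be the supremum, over policies on that district starting from $\eta$, of the probability of ending lucky. No experiment increases $Q$ in expectation. Each experiment affects at most one district, so the product of $Q$ over any fixed $a$ districts is a supermartingale. By Lemma~\ref{lem:lucky}, all of them end lucky with probability at most $(5h^{-5})^a$. Taking $a=\lceil r/2\rceil$, the first event has probability at most $\binom ga(5h^{-5})^a\le(10eh^{-3})^a\le2^{-r/2}$.

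Second, suppose that at least $r/24$ districts are not regular. By~\eqref{eq:regular}, independence and the same union bound, this has probability at most $2^{-r/24}$.

For the third event, restrict the output to the originally listed pairs of each district. Call the district \emph{wrong} if the number of students at its college $o_1$ then differs from its root bit. Call it \emph{undecided} if both values of its root bit have final posterior probability at least $1/3$. Given the history, the undecided districts are wrong independently, each with probability at least $1/3$. The third event is that at least $r/2$ districts are undecided but fewer than $r/12$ are wrong. By the Chernoff bound, it has probability at most $e^{-r/48}$.

Suppose that none of these events occurs and that $\Res>2n/h$. Each district has entropy at most $n_0h$, so at least $r$ districts have entropy above $n_0/h$. Each of them is lucky or undecided. Hence at least $r/2$ are undecided, and at least $r/24$ districts are both wrong and regular. By Lemma~\ref{lem:market}, the restricted matching of each such district has a blocking pair. That pair also blocks the output, because both of its members rank unlisted agents last.

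Finally, $n_0\le2L^{51}=2h^{13056}$, so $r\ge n/(8h^{13058})$. For large $h_0$ we get $r/24\ge n/h^K$, and the three probabilities sum to at most $e^{-n/h^K}$.
\end{proof}

\section{Methods}\label{sec:methods}
We now give two policies. Neither uses the distributions. Students break ties in a fixed order; a matching that is stable after tie-breaking is stable. Naming an element of $M\cup\{\mathsf{null}\}$ takes $\lambda=\lceil\log(m+1)\rceil$ questions.

\medskip\noindent\textbf{Full Elicitation (FE).} Identify each student's ranking among those her utilities allow, and run DA.

\medskip\noindent\textbf{Deferred Acceptance with Guessed Floors (DAGF).} If a student prefers $c$ to her assignment in a stable matching, then everyone admitted to $c$ outranks her. The assignments of a few random students therefore rule out most of the unsuccessful proposals of DA.

\begin{framed}
\noindent\textbf{Deferred Acceptance with Guessed Floors}

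\noindent\textsc{Input:} an instance, a sample size $r\le n$ and a budget of questions.
\begin{enumerate}
\item Draw a uniformly random sequence of distinct students $s_1,\dots,s_r$. Assign each independently to a uniformly random element of $M\cup\{\mathsf{null}\}$.
\item Set the \emph{floor} of each college below all students.
\item For $i=1,\dots,r$, let $s_i$ name the colleges that she prefers to her assignment and whose floor she outranks, followed by $\mathsf{null}$. She becomes the floor of these colleges.
\item Run student-proposing DA on the other students and the remaining seats. A student may propose only to colleges whose floor she outranks, and she names each proposal when she makes it.
\end{enumerate}
\noindent\textsc{Output:} the resulting matching, or the empty matching as soon as a capacity or the budget would be exceeded.
\end{framed}

\section{Properties of Methods}\label{sec:prop}
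\begin{proposition}\label{prop:fe}
FE has $\ProS=1$ and asks each student at most $\min\{m\lambda,\lceil2(d-1)\log m\rceil\}$ questions.
\end{proposition}
\begin{proof}
The first bound comes from naming the colleges in order. For the second, a ranking is determined by the signs of $a=\binom m2$ affine functions on a space of dimension $d-1$. The standard bound for hyperplane arrangements gives at most $\sum_{i<d}2^i\binom ai\le(2a+1)^{d-1}\le m^{2(d-1)}$ sign patterns.
\end{proof}

\begin{theorem}\label{thm:upper}
If $m\le n$ and $b\ge12\lambda^2$, some policy with at most $bn$ questions outputs a stable matching with probability at least $2^{-6\lambda^2m/b}$ on every profile.
\end{theorem}
\begin{proof}
If $b\ge m\lambda$, use FE. Otherwise use DAGF with $r=\lceil4\lambda m/b\rceil\le m$. Fix a profile and a stable matching $\pi^*$. Let $D_c$ be the set of students who prefer $c$ to their assignment in $\pi^*$. For every sample, Step 1 agrees with $\pi^*$ with probability $(m+1)^{-r}$. Condition on this agreement, which leaves the sample uniform, and ignore the budget for the moment.

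The final floor of $c$ is the best sampled member of $D_c$, if there is one. All of $\pi^*(c)$ outranks it. So the restriction of $\pi^*$ is stable in the market of Step 4. It follows that the output $\pi$ is weakly better than $\pi^*$ for every student and fills the same number of seats at every college.

Suppose that $s$ prefers $c$ to $\pi(s)$. Then $s\in D_c$, so $c$ is full and its sampled students outrank $s$. If $s$ outranks the floor, she is unsampled, and the other students at $c$ outrank her by the stability of DA. If she does not, they outrank her because they outrank the floor. Hence $\pi$ is stable.

We now count the names. Student $s_i$ names $c$ only if she is the best member of $D_c\cap\{s_1,\dots,s_i\}$, which has probability at most $1/i$. An unsuccessful proposal to $c$ comes from a member of $D_c$ who outranks all its sampled members. The expected number of these is at most $(n-r)/(r+1)\le n/r$. Final proposals and the names $\mathsf{null}$ number at most $n$ together. So the expected number of questions is at most
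\[ \lambda\bigl(n+m(1+\ln r)+mn/r\bigr)\le3\lambda^2n+bn/4\le bn/2 . \]
By Markov's inequality, the budget suffices with probability at least $1/2$. The output is thus stable with probability at least $2^{-1-\lambda r}$. Since $b<m\lambda$, we have $1+\lambda r\le1+\lambda+4\lambda^2m/b\le6\lambda^2m/b$.
\end{proof}

\section{Additional Issues}\label{sec:add}
In this section $c=1/(5K)$, and $n$ is sufficiently large.

\subsection{Optimal Policies on the Hard Instances}
\begin{corollary}\label{cor:threshold}
For $2\le d\le n^c$, there is an instance with $n$ students, at most $n$ colleges, $d$ features, uniform weights and $H=\Theta(nd\log n)$ such that:
\begin{enumerate}
\item[(a)] Some policy with $H$ questions has $\ProS=1$. Every policy with at most $H-n$ questions has $\ProS\le2e^{-\sqrt n}$.
\item[(b)] For $p\in[0,1]$, every policy with $\Info\le pH$ has $\ProS\le p+o(1)$. Learning everything with probability $p$, and nothing otherwise, has $\Info=pH$ and $\ProS\ge p$.
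\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $h$ the largest power of two not exceeding $n^{1/(2K)}$. Then $h\ge d^2$ and $n/h^K\ge\sqrt n$. FE asks $d'\log R$ questions of each uncertain student, which is $H$ in total. This proves both positive statements.

A policy with at most $H-n$ questions has at most $2^{H-n}$ final histories. Those of probability below $2^{n/2-H}$ have total probability at most $2^{-n/2}$. After any other history, each profile has posterior probability at most $2^{-n/2}$, so $\Res\ge n/2>2n/h$. Thus $\ProS\le2^{-n/2}+e^{-\sqrt n}$, which proves (a).

For (b), the profile is uniform, so $\Res\le H$ always. Also $\Res\le2n/h\le2H/h$ with probability at least $\ProS-e^{-\sqrt n}$. Therefore $\Info\ge(\ProS-e^{-\sqrt n})(1-2/h)H$, and $\ProS\le p+2/h+e^{-\sqrt n}$.
\end{proof}

Together with Proposition~\ref{prop:fe}, this settles the worst-case number of questions needed for any fixed positive $\ProS$ when $m\le n$ and $2\le d\le n^c$. It is $\Theta(d\log n)$ per student.

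\subsection{The Value of a Small Budget}
Let $P(n,b)$ be the infimum, over instances with $n$ students, at most $n$ colleges and any number of features, of the best $\ProS$ achievable with $bn$ questions.

\begin{corollary}
For integers $b$ with $12\lceil\log(n+1)\rceil^2\le b\le n^c$,
\[ \frac{n}{b^{3K}}\le\log\frac1{P(n,b)}\le\frac{6n\lceil\log(n+1)\rceil^2}{b}. \]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:main} with $d=b$ and a power of two $h\in[b^2,b^3]$. For large $n$ we have $H\ge(b+1)n$. The argument for Corollary~\ref{cor:threshold}(a) gives $\ProS\le2e^{-n/b^{3K}}$. This is at most $2^{-n/b^{3K}}$, since $n/b^{3K}\ge n^{2/5}$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
We studied how much a planner who examines students individually must learn in order to reach stability. When the market is large relative to the number of features, full elicitation is essentially optimal in the worst case. A smaller budget reduces the exponent of ProS by a polynomial factor.

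Several questions remain. The constant $K$ is very large and the hard instances are carefully designed, so Theorem~\ref{thm:main} rules out a general guarantee and says little about markets of practical size. It would be useful to find natural conditions on the colleges' preferences that prevent nested deadlocks. We have not determined the right power of $b$ in the last corollary, or the cost of stability when $d$ is close to $n$. Finally, we make no incentive claim for DAGF, since a student's answers can affect whether the budget runs out. Whether an incentive compatible policy can match Theorem~\ref{thm:upper} is open.

\end{document}
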